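# Cycling Between Hidden-Data Spaces in Maximum-Likelihood PET Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Politte and Snyder gave two expectation-maximization (EM) algorithms for positron-emission tomography (PET). Their ML-IB algorithm has a smaller complete-data space than ML-IA and converges faster. We ask whether it can nevertheless help to replace some ML-IB iterations with ML-IA iterations. Our results concern asymptotic rates at interior maximum-likelihood (ML) estimates with nonsingular observed information.

With two voxels, no periodic cycle of the algorithms beats ML-IB. With three, for any small $\delta>0$ we construct a problem on which both have root-convergence factor at least $1-\delta$, while a long cycle of the two has factor below $\delta$ per iteration. We also classify all fixed cycles, in the limit where ML-IB is slow. A cycle that reads the same backwards, up to rotation, gains nothing. Every other cycle, such as AABABB, beats ML-IB on suitably constructed problems by a factor growing as a power of the number of voxels.

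## I. INTRODUCTION

The reconstruction method of Shepp and Vardi [1] is one of many EM algorithms [2] for PET, one for each choice of complete data. Politte and Snyder [3] proposed two that account for attenuation and accidental coincidences. ML-IA includes the attenuated photons in its complete data, and ML-IB does not. Fessler [4] showed that such extraneous data slow convergence to an interior estimate, and recommended ML-IB; see also [5]. Later methods [6,7] change the complete-data space from step to step, with the aim of making each space less informative.

This comparison concerns algorithms that are run alone. ML-IA and ML-IB increase the same likelihood at essentially the same cost per iteration, so one can also interleave them. In this paper we show that interleaving can be arbitrarily faster than either algorithm, in the manner of Parrondo's paradox [8]. We find how many voxels this takes, which cycles can do it, and what part of the case for small complete data survives.

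The closest EM result we know is Meng's example [9], in which replacing the M-step by conditional maximizations improves the rate. Here every M-step is exact. Classical acceleration by cyclic step sizes [10] uses long steps, whereas ML-IA only shortens each component of the ML-IB step. The closest matrix result is due to Hillar and Johnson [11]. They showed that a word in two positive definite matrices has positive eigenvalues if it is a product of two palindromes, and that AABABB need not. The same class of words governs our classification, although our question concerns the size of the eigenvalues.

## II. THEORY

A prime denotes transpose, $\operatorname{sym}X=(X+X')/2$, and $\rho$ is spectral radius. The symbol $\preceq$ denotes the order of symmetric matrices, and $\le$ between vectors or matrices is entrywise.

Let $\theta^*\in\Re^n$ be an interior ML estimate with observed information $L\succ0$. For each complete-data space, we assume that the E-step function $Q(\bar\theta;\theta)$ is twice continuously differentiable, and that near $\theta^*$ the M-step is the local solution of $\nabla^{10}Q=0$. Write $Q=-\nabla^{20}Q(\theta^*;\theta^*)$. Then $Q\succeq L$, and the EM map has Jacobian [2,4]
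$$M=I-TL,\qquad T=Q^{-1}.$$
Extraneous data add a nonnegative definite matrix to $Q$. Rates are defined by the following result [12, p. 301].

**Linear Convergence Theorem:** *Suppose a map is Fréchet differentiable at an interior fixed point, and its Jacobian there has spectral radius less than one. Then the iteration converges locally, and its root-convergence factor equals that spectral radius.*

Fix a space B. A *cycle* $w$ is a list of $p$ spaces with $Q_t\succeq Q_B$, used periodically. Its root-convergence factor per iteration is
$$R_w=\rho(W)^{1/p},\qquad W=M_p\cdots M_1 .$$
The cycle is *reversible* if its reversal is one of its rotations.

A linear change of parameters transforms $L$ and the $Q_t$ by congruence and leaves $R_w$ unchanged. In coordinates where $L=I$, the $M_t$ are symmetric and $0\preceq M_B\preceq M_t\prec I$. Let $R_B=\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M_B$. Let $\tau_j=-1/\log\mu_j$ be the corresponding time constants, with $\tau_j=0$ if $\mu_j=0$, and let $\bar\tau$ be their mean.

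A list of steps acts like one step with a possibly nonsymmetric $T$. For any $L\succeq0$ and symmetric $T_1,\dots,T_p$, define the matrix $E$ by
$$u(t+1)=u(t)-LT_tu(t),\qquad Eu(1)=\sum_{t=1}^pT_tu(t).\tag{1}$$
Then $W=I-EL$. A list with matrix $E_1$ followed by a list with matrix $E_2$ has matrix $E_1+E_2-E_2LE_1$. The next proof is an energy argument of the kind used for products of projections [13].

**Lemma 1:** *If $T_t^{-1}=Q_t\succeq Q_B\succeq L\succeq0$ and $Q_B\succ0$, then $E$ is invertible and*
$$\operatorname{sym}(2E^{-1}-L)\succeq(2Q_B-L)/p .$$

*Proof:* Put $u=u(1)$, $x_t=T_tu(t)$ and $x=\sum_tx_t=Eu$. By (1), $u=Q_tx_t+L\sum_{s<t}x_s$. Multiplying by $2x_t'$ and summing gives
$$2x'u-x'Lx=\sum_tx_t'(2Q_t-L)x_t\ \ge\ x'(2Q_B-L)x/p,$$
where the last step is Cauchy–Schwarz. If $u\ne0$, then $x_1\ne0$, so the middle sum is positive and $x\neq0$. Thus $E$ is invertible, and we substitute $u=E^{-1}x$. ∎

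**Theorem 1:** *Let $\phi(\tau)=(2\tau-p)/(2\tau+p)$. For every cycle, (i) $\|W\|\ge\phi(\tau_1)$ in the norm defined by $L$, and (ii) $\rho(W)\ge\phi(\bar\tau)$. For a reversible cycle, (iii) $\rho(W)\ge\phi(\tau_1)$.*

*Proof:* Take $L=I$ and put $\Phi(z)=(1+z)/(1-z)$. Lemma 1 becomes
$$\operatorname{sym}\Phi(W)\succeq\Phi(M_B)/p.$$
Also $\Phi(\mu_j)=\coth(1/(2\tau_j))\ge2\tau_j$. Hence
$$\Phi(\|W\|)\ge\|\Phi(W)\|\ge2\tau_1/p,\qquad n\,\Phi(\rho(W))\ge\operatorname{tr}\Phi(W)\ge2n\bar\tau/p .$$
These give (i) and (ii).

For (iii), replace each $M_t$ by two copies of $M_t^{1/2}$. The square root is operator monotone, so $M_t^{1/2}\succeq M_B^{1/2}$. If the original list is invariant under $t\mapsto c-t$ modulo $p$, put the copies at positions $2t$ and $2t+1$. The new list is invariant under $s\mapsto2c+1-s$ modulo $2p$, so it is a palindrome when started at position $c+1$. Its product is then symmetric and has the eigenvalues of $W$. Apply (i) to this list. Both $p$ and $\tau_1$ have doubled, so the bound is unchanged. ∎

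Since $\phi(\tau)\approx e^{-p/\tau}$ for $p\ll\tau$, a short cycle can at best reduce the largest time constant to about the mean. A short reversible cycle gains essentially nothing.

Long cycles can do much better. The next proof exchanges slow and fast directions by a rotation, a mechanism known from the theory of the lower spectral radius [14].

**Theorem 2:** *Suppose each space in a cycle may be B augmented by independent extraneous data $X_o\sim\mathcal N(C\theta,I)$, with any matrix $C$. Then*
$$\inf_wR_w=(\mu_1\mu_2\cdots\mu_n)^{1/n}.$$
*If $\mu_n=0$, some cycle has $R_w=0$.*

*Proof:* Take $L=I$. The lower bound follows from $\rho(W)^n\ge\det W\ge(\det M_B)^p$.

The data $X_o$ add $C'C$ to $Q_B$, so every symmetric $M$ with $\mu_1I\prec M\prec I$ is available. For any $S\succ0$, a positive multiple of $S^{1/q}$ is such a matrix when $q$ is large. Every real matrix with positive determinant is a finite product of symmetric positive definite matrices [15]. A positive multiple of it is therefore a product of available steps.

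Let $U$ permute an orthonormal eigenbasis of $M_B$ cyclically, with signs chosen so that $\det U=1$. Realize $cU$ with some $c>0$, and follow it by $h\ge1$ steps of B. Since $(M_B^hU)^n=\pm(\det M_B)^hI$, we have $\rho(W)=c(\det M_B)^{h/n}$. This is zero if $\mu_n=0$. Otherwise let $h\to\infty$. ∎

## III. PET RECONSTRUCTION

Theorem 2 allows us to design the extraneous data. We now allow only the two algorithms of [3]. The counts are independent, with
$$y_i\sim\mathrm{Poisson}(\bar y_i),\qquad\bar y_i=\sum_{j=1}^na_{ij}\lambda_j+r_i,$$
where $a_{ij}\ge0$, $r_i\ge0$, and $a_j=\sum_ia_{ij}\in(0,1)$. The two maps are
$$G_{\rm IA}(\lambda)_j=(1-a_j)\lambda_j+\lambda_j\sum_i\frac{a_{ij}y_i}{\bar y_i},\qquad G_{\rm IB}(\lambda)_j=\frac{\lambda_j}{a_j}\sum_i\frac{a_{ij}y_i}{\bar y_i}.$$
Call a problem *regular* if it has an ML estimate $\hat\lambda$ with positive components and $L\succ0$. Differentiating at $\hat\lambda$ gives
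$$T_A=\operatorname{diag}(\hat\lambda_j)\ \prec\ T_B=\operatorname{diag}(\hat\lambda_j/a_j).$$
A cycle is now a word in A and B, listed in order of use. The next lemma converts matrix examples into PET problems.

**Lemma 2:** *Let $F\ge0$ have $n$ independent columns and $\|F\|<1$, and let $a_1,\dots,a_n\in(0,1)$. There is a regular problem, with positive integer counts and positive $r_i$, for which $L=F'F$, $T_A=\operatorname{diag}(a_j)$ and $T_B=I$ after rescaling the coordinates.*

*Proof:* The vector $z=(I-FF')^{-1}\mathbf 1$ is positive and satisfies $FF'z<z$. These conditions are open and homogeneous, so some integer vector $z$ also satisfies them. Put $v=F'z>0$ and
$$y_i=z_i^2,\qquad a_{ij}=a_jF_{ij}z_i/v_j,\qquad\hat\lambda_j=v_j^2/a_j,\qquad r_i=z_i(z-Fv)_i>0 .$$
The column sums are $a_j$. Also $\bar y=y$ at $\hat\lambda$, so $\hat\lambda$ is an ML estimate, with $L_{jk}=\sum_ia_{ij}a_{ik}/y_i$. The substitution $\lambda_j=(v_j/a_j)\theta_j$ gives the stated matrices. ∎

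Can a cycle beat ML-IB? The answer depends on the number of voxels, and on whether the cycle is fixed in advance.

### Case 1: Two or three voxels

**Theorem 3:** *(i) On every regular problem with $n\le2$, every cycle has $R_w\ge R_B$. (ii) For each $\delta\in(0,\frac12)$, there are a regular problem with three voxels and three detectors, and a cycle $w=\mathrm A^{2q}\mathrm B\,\mathrm A^q\mathrm B^h$, such that*
$$R_w<\delta\qquad\text{and}\qquad R_A>R_B=1-\delta .$$

The words in (ii) follow the pattern of a family that has negative traces in [11].

*Proof:* Use coordinates in which $T_B=I$, $T_A=\operatorname{diag}(a_j)$ and $L=K\preceq I$. Suppose that sign changes of the coordinates make all off-diagonal entries of $K$ nonpositive. Then $M_A\ge0$ and $M_B\ge0$. A Perron vector $v\ge0$ of $M_B$ satisfies $Kv=(1-R_B)v$, so $M_Av\ge R_Bv$. Hence $Wv\ge R_B^pv$, and $R_w\ge R_B$. Such sign changes always exist for $n\le2$, which proves (i).

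For (ii), we first construct matrices with $L=I$. Choose $k>3+4/\delta^2$ and put
$$S=\begin{pmatrix}1&1&1\\1&2&-k\\1&-k&(k+1)^2+2\end{pmatrix},\qquad\Delta=\operatorname{diag}(1,b,c),$$
where $b=4/(k-3)$ and $c=1/(k^2+k+4)$. Then $c<b<\delta^2$. All leading principal minors of $S$ equal 1, so $S\succ0$. The first columns of $S$ and $S^2$ are $(1,1,1)'$ and $(3,\,3-k,\,k^2+k+4)'$. Therefore $Y=S\Delta S^2$ has
$$Y_{11}=3-4+1=0.\tag{2}$$

Put $\mu=1-\delta$ and $M_B=\mu\Delta$. Choose a large integer $q$ and a number $\kappa>0$ such that $M_A=\kappa S^{1/q}$ satisfies $\mu I\prec M_A\prec I$. With $T=I-M$, we have $0\prec T_A\prec T_B\prec I$ and $R_A>R_B=\mu$. The cycle has
$$W=\kappa^{3q}\mu^{h+1}\Delta^hY.$$
By (2), every entry of $\Delta^{h/2}Y\Delta^{h/2}$ is $O(b^{h/2})$. This matrix is similar to $\Delta^hY$, so $\limsup_{h\to\infty}R_w\le\mu\sqrt b<\delta$. Fix $h$ with $R_w<\delta$.

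It remains to realize the example in PET. Diagonalize $T_A$ and $T_B$ simultaneously by congruence, so that $T_B=I$, $T_A=\operatorname{diag}(a_j)$ with $a_j\in(0,1)$, and $0\prec L=K\prec I$. If $K_{12}K_{13}K_{23}\le0$, sign changes make all three entries nonpositive. The first paragraph would then give $R_w\ge R_B$, which is false. So the product is positive, and sign changes make all entries of $K$ positive.

Order the coordinates so that $K_{ij}/\sqrt{K_{ii}K_{jj}}$, $i\ne j$, is largest for the pair $(2,3)$. Then $K_{11}K_{23}\ge K_{12}K_{13}$, so the upper triangular Cholesky factor $F$ of $K$ is nonnegative. Apply Lemma 2. ∎

### Case 2: A fixed cycle and many voxels

The cycle in Theorem 3 depends on the problem. Now fix $w$, and define its *gain* on slow problems by
$$\Gamma_n(w)=\lim_{x\uparrow1}\ \sup\left\{\frac{\log R_w}{\log R_B}:\ \text{regular problems with $n$ voxels and }R_B\ge x\right\}.$$
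The ratio is the factor by which the cycle reduces the asymptotic number of iterations per digit of accuracy.

**Theorem 4:**

*(i) If $w$ is reversible, then $\Gamma_n(w)=1$ for all $n$.*

*(ii) If $w$ is not reversible, there are $c,\alpha>0$, depending on $w$, such that $cn^\alpha\le\Gamma_n(w)\le n$ for all $n$.*

*(iii) For each $\alpha\in(0,1)$, some cycle satisfies the bounds in (ii) with that exponent.*

Every cycle of length at most five is reversible, and AABABB is not.

The lower bounds use copies of a small system with two slow coordinates. A *cell* is a triple of symmetric $d\times d$ matrices with
$$L_0=\operatorname{diag}(0_{2\times2},\Lambda),\quad\Lambda\succ0,\qquad0\prec T_A\prec T_B,\qquad\operatorname{tr}(T_BL_0)<\tfrac12 .$$
We call the first two coordinates slow and the others fast. Form $E$ by (1) with $L=L_0$, partition it accordingly, and define the *drift matrix*
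$$D_w=E_{11}-E_{12}E_{22}^{-1}E_{21}=\big((E^{-1})_{11}\big)^{-1}.\tag{3}$$
Lemma 1 gives $\operatorname{sym}E\succ0$, so $D_w$ exists and $\operatorname{sym}D_w\succ0$. Equivalently, (1) has a unique $p$-periodic solution with a given slow part $f$, and $D_wf$ is the slow part of $\sum_tT_tu(t)$.

Define the *skewness* of such a $2\times2$ matrix by
$$s(D)=\frac{|D_{12}-D_{21}|}{2\sqrt{\det\operatorname{sym}D}}.$$
Then $D$ is congruent to $\left(\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right)$ with $s=s(D)$.

Antisymmetric drift is known to accelerate Gaussian diffusions [16]. To exploit it here we use a discrete form of fractional integration, the classical example of a quasinilpotent operator whose numerical range lies in a sector [17].

**Lemma 3:** *If some cell has $s(D_w)\ge\tan(\alpha\pi/2)$, where $0<\alpha<1$, then there is $c>0$ such that $\Gamma_n(w)\ge cn^\alpha$ for all large $n$.*

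*Proof: Step 1, a family of cells.* Move $T_A$ along the segment to $T_B/2$. At the endpoint every $T_t$ is a multiple of $T_B$, so $E$ is symmetric and $s(D_w)=0$. This family of cells therefore attains every skewness in $[0,\tan(\alpha\pi/2)]$. Let $D_B$ be the drift matrix of the one-letter word B. By compactness, there is a constant $\kappa$ with $D_B\preceq\kappa\operatorname{sym}D_w$ throughout the family.

*Step 2, a direct sum.* Let $N$ be even, let $Z$ be the $N\times N$ lower shift matrix, and put $H=(I-Z)^\alpha$. All eigenvalues of $H$ equal 1. For nonzero $x\in\mathbb C^N$,
$$x^*Hx=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\omega})^\alpha\Big|\sum_jx_je^{ij\omega}\Big|^2d\omega$$
has positive real part and argument at most $\alpha\pi/2$ in modulus. Reduce $\operatorname{sym}H$ to $I$ by congruence, and put the antisymmetric part in real normal form. This shows that $H$ is congruent to a direct sum of $2\times2$ blocks of skewness at most $\tan(\alpha\pi/2)$.

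Take the direct sum of $N/2$ cells from Step 1 with those skewnesses. List the slow coordinates first, and keep the notation $\Lambda,D_w,D_B$ for the sum. For some real invertible $V$,
$$V'D_wV=H,\qquad0\prec V'D_BV\preceq\kappa\operatorname{sym}H .$$
The sum of the entries of $H$ is the coefficient of $z^{N-1}$ in $(1-z)^{\alpha-2}$. Thus the smallest eigenvalue $\nu$ of $V'D_BV$ satisfies
$$0<\nu\le\kappa\,\frac{\mathbf 1'H\mathbf 1}{N}=\kappa\prod_{j=2}^N\Big(1-\frac\alpha j\Big)\le\kappa\Big(\frac2N\Big)^\alpha.\tag{4}$$

*Step 3, the rates.* Keep $N$ fixed and put $L_\epsilon=\operatorname{diag}(\epsilon VV',\Lambda)$. At $\epsilon=0$, the matrix $W$ is block triangular. Its slow block is $I$, and its fast block is a product of strict contractions in the norm defined by $\Lambda$. So exactly $N$ eigenvalues tend to 1 as $\epsilon\downarrow0$, and the others have limits inside the unit circle. By (3),
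$$\epsilon(I-W)^{-1}=\epsilon L_\epsilon^{-1}E^{-1}\longrightarrow\begin{pmatrix}(D_wVV')^{-1}&*\\0&0\end{pmatrix}.$$
Since $D_wVV'$ is similar to $H$, we get $\rho(W)=1-\epsilon+o(\epsilon)$. The same argument for the word B gives $R_B=1-\nu\epsilon+o(\epsilon)$. By (4),
$$\frac{\log R_w}{\log R_B}\longrightarrow\frac1{p\nu}\ge\frac{(N/2)^\alpha}{p\kappa}.\tag{5}$$

*Step 4, a PET problem.* Change coordinates within each cell so that $T_B=I$ and $T_A=\operatorname{diag}(a_j)$. Then $L_\epsilon=K_0+\epsilon K_1$ with $K_0,K_1\succeq0$, and $K_0$ is block diagonal with blocks of trace less than $\frac12$.

Let $C$ be $K_0^{1/2}$ stacked on $(\epsilon K_1)^{1/2}$. Let $C_+$ and $C_-$ be its entrywise positive and negative parts, and put $|C|=C_++C_-$. Bounding each block of $|K_0^{1/2}|$ by its Frobenius norm gives $\||C|\|^2<\frac12$ for small $\epsilon$. Duplicate every coordinate, together with its $a_j$, and put
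$$F=\begin{pmatrix}C_+&C_-\\C_-&C_+\\ I/2&I/2\end{pmatrix}\ge0 .$$
The subspaces $\{(x,-x)\}$ and $\{(x,x)\}$ are invariant under $F'F$ and $T_A$. On the first, $F'F$ acts as $C'C=L_\epsilon$. On the second it acts as $K_2=|C|'|C|+I/2$, and $I/2\preceq K_2\prec I$. Hence Lemma 2 applies.

On the second subspace, every step contracts the norm defined by $K_2$ by a factor at most $1-\min_ja_j/2$, independently of $\epsilon$. So (5) holds for PET problems with $dN$ voxels, and $R_B\to1$. Intermediate values of $n$ are reached by appending uncoupled voxels to $F$. ∎

**Lemma 4:** *If $w$ is not reversible, some cell has $s(D_w)>0$.*

*Proof:* Let $\chi$ be the indicator, modulo $p$, of the positions $t_1<\dots<t_k$ of the letter A. Irreversibility implies $k\ge2$. Use coordinates $0,\dots,k$, with $0$ and $k$ slow. Put $T_B=I$ and
$$L_0=\operatorname{diag}(0,\ell_1,\dots,\ell_{k-1},0),\qquad0<\ell_i<1/(2k).$$
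Suppose $D_w$ is symmetric for all such $\ell$ and all $0\prec T_A\prec I$. It is a rational function of the symmetric matrix $T_A$, defined at $I$. So it is also symmetric for $T_A=I+\epsilon J$ with $\epsilon$ small, where $J$ is the adjacency matrix of the path $0,1,\dots,k$.

Take the periodic solution of (1) with $u_0\equiv1$ and $u_k\equiv0$. For $0<i<k$, it satisfies
$$u_i(t)=-\epsilon\gamma_i\sum_{g=1}^p(1-\ell_i)^{g-1}\chi(t-g)\,[u_{i-1}+u_{i+1}](t-g),$$
where $\gamma_i=\ell_i/(1-(1-\ell_i)^p)$. Moreover $(D_w)_{k0}=\epsilon\sum_t\chi(t)u_{k-1}(t)$. In the expansion in powers of $\epsilon$, only the direct path from $0$ to $k$ contributes at order $\epsilon^k$. Its coefficient is
$$(-1)^{k-1}\Big(\prod_i\gamma_i\Big)\sum_{g\in\{1,\dots,p\}^{k-1}}m(g_1,\dots,g_{k-1})\prod_i(1-\ell_i)^{g_i-1},$$
where
$$m(g_1,\dots,g_{k-1})=\sum_{t\bmod p}\chi(t)\chi(t+g_1)\cdots\chi(t+g_1+\dots+g_{k-1}).$$

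For $(D_w)_{0k}$, the path is traversed backwards. We obtain the same expression with $m(g_{k-1},\dots,g_1)$ in place of $m(g_1,\dots,g_{k-1})$. The two sums are polynomials in the $1-\ell_i$ that agree on an open set. Therefore $m$ is unchanged by reversing its arguments.

Choose $g_i=t_{i+1}-t_i$. Then $m(g_1,\dots,g_{k-1})>0$, so $m(g_{k-1},\dots,g_1)>0$. Hence there is a $t$ with $\chi(t+t_k-t_j)=1$ for every $j$. A reflection modulo $p$ thus maps the set of A positions onto itself, contrary to the hypothesis. ∎

For part (iii), two algorithms must imitate many. We adapt a separation-of-scales device from the construction of divergent products of projections [18].

**Lemma 5:** *The skewness $s(D_w)$ is unbounded over all cycles and cells.*

*Proof:* Fix $m\ge3$, and let $L_0=\operatorname{diag}(0,0,1,\dots,1)$ on $\Re^2\oplus\Re\oplus\Re^m$. Let $P$ be the orthogonal projection onto the last summand. Put
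$$z_i=(\cos(2\pi i/m),\sin(2\pi i/m))',\qquad v_i=(z_i,1,0).$$

*Step 1, an ideal list.* Consider the steps $T_i=P+v_iv_i'$, $i=1,\dots,m$. Their fast blocks equal $I$, so $E_{22}=I$ and the Schur complement in (3) is continuous at this list. In the periodic solution, the third coordinate before step $i$ is $-z_{i-1}'f$. The drift matrix is therefore
$$\sum_iz_i(z_i-z_{i-1})'=\frac m2(I-O),$$
where $O$ is rotation through $2\pi/m$. Its skewness is $\cot(\pi/m)$, which is unbounded in $m$. Concatenation is continuous in the matrices $E$, so it suffices to approximate all $m$ ideal steps by words in a single cell.

*Step 2, nested steps.* For small $\eta>0$, put $\eta_l=\eta^{m+1-l}$. Choose $b_1,\dots,b_m\in\Re^m$ with Gram matrix $I-(\eta_l\eta_j)_{l,j}$, and define
$$c_l=\eta_lv_l+(0,0,b_l),\qquad X_i=\sum_{l\le i}c_lc_l' .$$
The $c_l$ are orthonormal with respect to $L_0$.

In the list $(P,X_i,P)$, the first step clears the last $m$ coordinates of $u$, and the third step clears them again. Its matrix $E$ is therefore
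$$P+\sum_{l\le i}\eta_l^2v_lv_l'=P+\sigma\bar v\bar v'+\Sigma,$$
where $\sigma=\sum_{l\le i}\eta_l^2$, $\bar v=\sigma^{-1}\sum_{l\le i}\eta_l^2v_l$, and $\Sigma=\sum_{l\le i}\eta_l^2(v_l-\bar v)(v_l-\bar v)'$. Here $\bar v'L_0\bar v=1$, $L_0\Sigma=0$, and $\Sigma=O(\eta^2\eta_i^2)$. Repeating this list $h$ times gives
$$E=P+\big(1-(1-\sigma)^h\big)\bar v\bar v'+h\Sigma .$$
With $h=\lceil1/(\eta\eta_i^2)\rceil$, this tends to $P+v_iv_i'$ as $\eta\to0$. Fix a sufficiently small $\eta$.

*Step 3, two letters.* It remains to approximate $P$ and $X_1,\dots,X_m$. A long run of the step $P/(4m)$ has $E$ arbitrarily close to $P$. Having fixed its length, take $T_B=P/(4m)+\epsilon I$ with $\epsilon>0$ sufficiently small.

A run of $q$ copies of the step $\sum_l\beta^lc_lc_l'$ has
$$E=\sum_l\big(1-(1-\beta^l)^q\big)c_lc_l' .$$
With $q=\lceil\beta^{-i-1/2}\rceil$, this tends to $X_i$ as $\beta\downarrow0$. Take $T_A=\sum_l\beta^lc_lc_l'+\epsilon_1I$, choosing first $\beta$ and then $\epsilon_1>0$ sufficiently small. Then $0\prec T_A\prec T_B$ and $\operatorname{tr}(T_BL_0)<\frac12$, so this is a cell. ∎

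*Proof of Theorem 4:* Take $F=\epsilon I$ and $a_j=a$ in Lemma 2. Letting $\epsilon\to0$ and then $a\to1$ shows that $\Gamma_n(w)\ge1$ for every cycle.

As $R_B\to1$, we have $\tau_1\to\infty$, and $-\log\phi(\tau)\sim p/\tau$ for large $\tau$. Theorem 1(iii) therefore gives $\Gamma_n(w)\le1$ for reversible cycles. Since $\bar\tau\ge\tau_1/n$, Theorem 1(ii) gives $\Gamma_n(w)\le n$ for all cycles.

Lemmas 3 and 4 give the lower bound in (ii), and Lemmas 3 and 5 give (iii). Decreasing $c$ covers the remaining small values of $n$. ∎

## IV. DISCUSSION

The ordering of EM algorithms by their complete data does not extend to cycles. ML-IA is the slower algorithm at every regular estimate, yet its steps can turn a slow error component into one that ML-IB removes quickly. This requires nonuniform attenuation: if all $a_j$ are equal, the two Jacobians commute and no cycle helps.

Much of the case for parsimony survives. By Theorem 1(i), no sequence of larger spaces can halve the worst-case linearized error in fewer than $2\tau_1/3$ iterations, and ML-IB alone needs about $0.69\,\tau_1$. Large gains can therefore appear only after an initial phase of that order. By Theorem 1(iii), simple schedules such as $\mathrm A^q\mathrm B^h$ gain essentially nothing when their period is short compared with $\tau_1$.

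Our system matrices are constructed. The gains persist under small perturbations because spectral radius is continuous, but we have not shown that they occur for a clinical scanner geometry. We have also not treated boundary estimates or found the best exponent for a particular cycle such as AABABB.
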